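# Sequential Recruitment Locally Synchronizes Branched Networks of Chaotic Oscillators on a Budget Independent of Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary allocation of coupling among $N$ chaotic oscillators needs a total gain proportional to $N$. We show that this cost disappears when the allocation may depend on the state. The oscillators are identical and noise-free, the results are local, and the network is any connected graph other than a path or a ring. For Hindmarsh–Rose neurons coupled through the membrane potential, a total gain independent of $N$ gives exponential synchronization near every point with a leading unstable direction. This includes almost every point of each compactly supported ergodic measure of positive entropy. At standard bursting parameters the budget is at most 68. For general oscillators of dimension less than $N$ coupled through all variables, we find the least budget on every non-bipartite graph of this class. It is the largest sum of positive Lyapunov exponents of a single oscillator. With the same coupling, bipartite graphs of the class cost at most twice as much, paths and rings cost at least linearly in $N$, and any bounded budget forces an overshoot exponential in $N$. If one node is denied the resource, we determine the least budget exactly and show that a stationary allocation is then optimal.

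> Identical oscillators that share a state keep sharing it at no cost. A limited coupling resource can therefore be spent on recruiting the oscillators one at a time, until only one or two remain to be held in place. We prove that this is possible near synchrony in networks with a branching node. The size of the network then affects the transient but not the budget.

## I. Introduction

The cost of synchronization is commonly measured by the total input strength of all nodes [2,3]. Nishikawa and Motter [3] proved that a static network of $N$ oscillators costs at least $(N-1)\alpha_1$, where $\alpha_1$ is the threshold of the master stability function [4]. Zhang and Strogatz [5] went below this bound with prescribed time variation, using the curvature of that function, and asked whether optimal temporal networks exist. Nazerian *et al.* [6] greatly reduced the time-averaged cost in simulations and experiments by modulating a common coupling strength along the attractor. These designs lower the cost per node. They do not give a total cost that stays bounded as the network grows.

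A resource can also be carried between the nodes by a separate transport layer [7]. Li, He, Bi and Zhang [1] used such a layer to weight node-wise adaptive gains in a Hindmarsh–Rose (HR) network. They proved global synchronization, and their simulations show nodes being recruited in order of degree, with delays where the resource is scarce. In their model the conserved resource sets only the growth rates of the gains, and the sum of the gains is unconstrained. This leaves open the question that motivates the model: if the gains themselves are the finite resource, how much is needed, and how should it be placed?

We answer this question near synchrony, for identical noise-free oscillators and allocations computed from the network state. Call a connected graph *branched* if it is neither a path nor a ring.

1. With coupling through all variables, and $N$ larger than the dimension of an oscillator, the least budget on every branched non-bipartite graph is the entropy $H$ of one oscillator, defined in Sec. II C (Theorem 3.5).
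2. For HR neurons coupled through the membrane potential, an explicit budget independent of $N$ suffices on every branched graph, near every point with a leading unstable direction (Theorem 3.9).
3. With coupling through all variables, a single node that never receives the resource removes this saving. We give the resulting least budget in closed form (Theorem 4.2).

The construction keeps two nodes on opposite sides of a target orbit and uses them to bring the others onto it. Growing an exactly agreeing set one node at a time goes back to Hendrickx, Shi and Johansson [8], who treat discrete-time averaging with freely chosen weights. Concentrating a bounded additive control on one agent is the idea of sparse stabilization [9]. Waiting for a favorable state and then acting weakly is familiar from chaos control [10]. Here the only controls are nonnegative node gains on a fixed graph, and they must overcome a chaotic instability.

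Section II sets up the model. Section III constructs the recruitment schedules and proves the two main theorems. Section IV establishes the limits of redistribution, and Section V concludes.

## II. Model and Preparatory Material

### A. Algebraic Graph Theory

Let $G$ be a connected simple undirected graph on $V=\{1,\dots,N\}$, with $N\ge3$. Write $a_{ij}$ for its adjacency entries, $k_i$ for its degrees, $D=\operatorname{diag}(k_i)$, and $L$ for its Laplacian. Put $M=D^{-1}L$ and $P=I-M$. The coordinate vectors of $\mathbb R^N$ are $\mathbf e_i$.

A *junction* is a set $Q$ containing three nodes $n_1,n_2,n_3$, called *ports*, of one of two kinds:

- a triangle $Q=\{n_1,n_2,n_3\}$;
- a claw $Q=\{n_0,n_1,n_2,n_3\}$, whose *center* $n_0$ is adjacent to all three ports.

A branched graph has a node of degree at least three. It therefore contains a triangle or an *induced* claw, that is, one with pairwise non-adjacent ports.

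A *schedule* is a locally bounded measurable map $t\mapsto g(t)\in[0,\infty)^N$. Its *cost* on $[0,T]$ is $\mathcal A=\int_0^T\sum_i g_i\,dt$. Let $\Phi$ be the propagator over $[0,T]$ of the scalar equation

$$\dot w=-\operatorname{diag}(g(t))\,Mw. \tag{1}$$

Two properties will be used repeatedly.

1. **Contraction.** The matrix $\Phi$ is row stochastic, so it does not increase $\operatorname{osc}w=\max_{i,j}|w_i-w_j|$. Since $\frac{d}{dt}w^\top Lw=-2\sum_i g_ik_i(Mw)_i^2$, it is also a contraction on $\mathcal W=\mathbb R^N/\mathbb R\mathbf 1$ for the norm $\|w\|_L=(w^\top Lw)^{1/2}$.

2. **Volume.** Since $M_{ii}=1$, we have $\det\Phi=e^{-\mathcal A}$, both on $\mathbb R^N$ and on $\mathcal W$. All singular values on $\mathcal W$ are at most one. Hence $\Phi$ multiplies volumes of every dimension in $\mathcal W$ by at least $e^{-\mathcal A}$.

### B. Model Description

The states $X_i\in\mathbb R^m$ obey

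$$\dot X_i=F(X_i)-g_i(t)\,\Gamma\,(MX)_i,\qquad (MX)_i=X_i-\frac1{k_i}\sum_j a_{ij}X_j. \tag{2}$$

Here $F$ is $C^2$, with flow $\varphi_t$, and $g_i$ is the total input strength of node $i$. We write $\operatorname{osc}X=\max_{i,j}|X_i-X_j|$.

We consider two couplings. *Full-state coupling* means $\Gamma=I$. For *HR neurons* [11] we take $\Gamma=BB^\top$, $B=(1,0,0)^\top$, and

$$F(x,y,z)=\bigl(y-ax^3+bx^2-z+I_{\rm ext},\;\; c-d_0x^2-y,\;\; r[s_0(x+x_0)-z]\bigr). \tag{3}$$

The network of Ref. [1] is (2)–(3) with $g_i=\sigma k_i+d_i$, the sum of a passive and an adaptive gain. We assume

$$a,\,d_0,\,r,\,s_0>0,\qquad r\ne1,\qquad c+I_{\rm ext}\ne s_0x_0. \tag{4}$$

The values used in Ref. [1] satisfy (4). They are $a=c=1$, $b=3$, $d_0=5$, $s_0=4$, $x_0=1.6$, $I_{\rm ext}=3.2$ and $r=0.006$.

### C. Resource Allocation under a Budget

A schedule has *budget* $R$ if $\sum_i g_i(t)\le R$ at every time. Unused resource is not stored. By rescaling time, a piecewise constant schedule for (1) of cost $\mathcal A$ can be run with budget $R$ in time $\mathcal A/R$.

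For full-state coupling, fix a compact set $\mathcal K$ with $\varphi_t(\mathcal K)\subset\operatorname{int}\mathcal K$ for all $t>0$.

**Definition 2.1.** A budget $R$ *synchronizes* the network if there are $K,\nu,\delta>0$ with the following property. For each initial state with $X_1(0)\in\mathcal K$ and $\operatorname{osc}X(0)\le\delta$, some schedule of budget $R$ gives

$$\operatorname{osc}X(t)\le Ke^{-\nu t}\operatorname{osc}X(0),\qquad t\ge0. \tag{5}$$

The infimum of these budgets is $R_c$.

The schedule may depend on the initial state in any way. Lower bounds on $R_c$ therefore apply to every feedback law.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Y(T,S)=D\varphi_T(S)$, and set

$$\omega_k=\lim_{T\to\infty}\frac1T\log\max_{S\in\mathcal K}\sigma_1\cdots\sigma_k,\qquad \Lambda=\omega_1,\qquad H=\max_{1\le k\le m}\omega_k .$$

By subadditivity the limits exist and are infima. We assume $\Lambda>0$. The number $H$ is the largest sum of positive Lyapunov exponents over the ergodic measures in $\mathcal K$ [12]. It appears as restoration entropy in observation over finite-capacity channels [13]. Our proofs use only the displayed definition.

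Below, $C$ denotes constants that may depend on $G$ and $F$, but not on the schedule or on $T$. Constants in $O(\cdot)$ bounds in terms of $N$ are absolute.

## III. Synchronization by Sequential Recruitment

### A. Recruitment in the Scalar Equation

We first show that (1) can perform two elementary operations on the signs of $w$.

**Lemma 3.1.** Suppose that $\max_l|w_l|\le1$ and that every nonzero entry has modulus at least $\mu$. Let $i$ and $j$ be adjacent, with $w_i\ne0$. Each of the following *moves* is realized by a piecewise constant schedule of cost $O(N^4\log(N/\mu))$.

- *Copy:* node $j$ acquires the sign of node $i$.
- *Erase:* if $w_iw_j<0$, then $w_j$ becomes exactly zero.

All other signs, including zeros, are preserved. Only $j$ and nonzero nodes receive gain. Afterwards every nonzero entry has modulus at least $\mu/(4N)$.

*Proof.* By symmetry, assume $w_i<0$ and $w_j\ge0$. Put $\epsilon=\mu/(4N)$. Give unit gain to every positive node, and switch it off permanently when its value reaches $\epsilon$.

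Let $u_l(t)$ be the probability that the unit-rate simple random walk from $l$ has not visited $i$ by time $t$. Then $u_i=0$, and $\dot u_l=-(Mu)_l$ for $l\ne i$. The vector $w-\epsilon\mathbf 1-u$ is nonpositive initially and at all inactive nodes. At active nodes it solves (1) with unit gain. By the maximum principle it stays nonpositive.

Expected hitting times are at most $N^3$ [14], so $u_l(t)\le2^{-\lfloor t/(2N^3)\rfloor}$. After time $O(N^3\log(1/\epsilon))$, all positive entries therefore lie in $[\epsilon,2\epsilon]$. Stop there. At that moment

$$(Pw)_j\le-\mu/N+2\epsilon=-2\epsilon .$$

Now give unit gain to $j$ alone. Then $w_j(t)\le-2\epsilon+4\epsilon e^{-t}$, so within time $\log4$ it passes through $0$ and reaches $-\epsilon$. Stop at the required value. ∎

**Lemma 3.2.**

(a) Let $U$ be a connected set of nodes containing a junction, and let $p,q$ be two ports. Suppose that $w$ vanishes outside $U$ and takes both signs. Then $O(N^2)$ moves inside $U$ lead to a vector supported on $\{p,q\}$ with $w_pw_q<0$.

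(b) If $G$ is branched and not bipartite, then $O(N^2)$ moves lead from any vector taking both signs to a vector supported on one node.

*Proof.* (a) By copying, first make every entry in $U$ nonzero. If all ports have the same sign, copy the opposite sign along a shortest path to the set of ports. Now two ports have opposite signs.

Either of these signs can be copied to any other node of $Q$, directly or through the center, without changing those two ports. In particular, any chosen pair of ports can be given opposite signs.

Treat the nodes of $U\setminus Q$ in decreasing order of their distance from $Q$ within $U$. For the next node $j$, a shortest path to $Q$ avoids all erased nodes and ends at some $j^*\in Q$. Give opposite signs to two ports other than $j^*$. Copy the sign opposite to that of $j$ to $j^*$, and then along the path to the neighbor of $j$. Erase $j$.

Finally, give $p$ and $q$ opposite signs. Erase the third port, after a copy to the center if necessary, and then erase the center if there is one.

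(b) A shortest odd cycle has no chord. Since $G$ is not a ring, some node $n_0$ of this cycle has a neighbor $n_3$ outside it. Let $n_1,n_2$ be the neighbors of $n_0$ on the cycle. Apply (a) to this claw to obtain support $\{n_2,n_3\}$ with opposite signs.

The cycle without $n_0$ is a path $n_1=j_0,j_1,\dots,j_h=n_2$, with $h$ odd. Either sign can be fed from $n_2$ or $n_3$ through $n_0,j_0,j_1,\dots$. Write the signs of $j_{h-1},j_{h-2},\dots,j_0$ in this order, so that they alternate along the path.

Copy the sign of $n_2$ to $n_0$, and erase $n_3$. Since $h$ is odd, $n_1$ and $n_0$ have opposite signs, so $n_0$ can be erased. Then erase $j_0,\dots,j_{h-1}$ in turn. ∎

**Lemma 3.3.** Let $G$ be branched. Put $\chi=2$ if $G$ is bipartite, and $\chi=1$ otherwise. There is $\mathcal A_0=O(N^8\log N)$ such that, for every $w$ and every $\tau\ge0$, some piecewise constant schedule of cost at most $\mathcal A_0+\chi\tau$ gives $\operatorname{osc}\Phi w\le e^{-\tau}\operatorname{osc}w$.

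*Proof.* Normalize $\operatorname{osc}w=1$ and subtract the midpoint of the largest gap between consecutive values. Then $w$ takes both signs, and Lemma 3.1 applies with $\mu=1/(2N)$.

During the moves of Lemma 3.2, $\log(1/\mu)$ remains $O(N^2\log N)$. Their total cost is thus $O(N^8\log N)$. They leave one nonzero node if $\chi=1$, and two non-adjacent ones if $\chi=2$. Unit gain at these nodes for time $\tau$ multiplies the vector by $e^{-\tau}$. ∎

### B. The Least Budget for Full-State Coupling

Store the perturbations of the oscillators as the rows of a matrix $E\in\mathbb R^{N\times m}$. For $\Gamma=I$, the linearization of (2) along $\varphi_t(S)$ maps $E$ to $\Phi EY^\top$, where $Y=Y(T,S)$. Write $Y=\sum_j\sigma_ju_jv_j^\top$ for its singular value decomposition.

**Lemma 3.4.** Let $\Gamma=I$.

(i) Suppose that for some $T>0$, every $S\in\mathcal K$ and every $E$ admit a schedule of budget $R$ with $\operatorname{osc}(\Phi EY^\top)\le\frac14\operatorname{osc}E$. Then $R$ synchronizes.

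(ii) If $R$ synchronizes with constant $K$, then $\inf\operatorname{osc}(\Phi EY^\top)\le K\operatorname{osc}E$ for all $T$, $S\in\mathcal K$ and $E$. The infimum is over schedules of budget $R$.

(iii) If a fixed vector $f$ satisfies $\operatorname{osc}\Phi f\ge C^{-1}e^{-\mathcal A/\lambda}$ for every schedule, then $R_c\ge\lambda\Lambda$.

The same statements hold when the schedules are required to vanish at a given node.

*Proof.* We may take $E_1=0$ and $\operatorname{osc}E=1$. If $X_i(0)=S+\epsilon E_i$, Gronwall's inequality gives

$$X_i(T)=\varphi_T(S)+\epsilon(\Phi EY^\top)_i+O(\epsilon^2).$$

It also gives $\operatorname{osc}X(t)=O(\epsilon)$ on $[0,T]$. For fixed $T$, both estimates are uniform in $S$, $E$ and the schedule.

In case (i), a small oscillation is halved by time $T$. Also $X_1(T)\in\mathcal K$, because $\varphi_T(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$. Iteration gives (5).

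Letting $\epsilon\to0$ gives (ii). For (iii), apply (ii) to $E=fv_1^\top$. This bounds $\sigma_1e^{-RT/\lambda}$ uniformly in $S$ and $T$. ∎

**Theorem 3.5.** Let $\Gamma=I$, $N>m$ and $\Lambda>0$.

(a) If $G$ is branched and not bipartite, then $R_c=H$.

(b) If $G$ is branched and bipartite, then $\max\{H,2\Lambda\}\le R_c\le2H$. In particular, $R_c=2H$ when $H=\Lambda$.

(c) If $G$ is a path or a ring, then $R_c\ge N\Lambda/3$.

*Proof.* We prove one upper bound and three lower bounds.

*Upper bound.* Fix $R>\chi H$. Given $S$ and $E$, put

$$f_j=Ev_j,\qquad \tau_j=\log^+\sigma_j+\log(4m).$$

Apply Lemma 3.3 successively, for $j=1,\dots,m$, to the current image of $f_j$ with $\tau=\tau_j$. No stage increases the oscillation of any vector. The combined propagator therefore satisfies $\operatorname{osc}\Phi f_j\le e^{-\tau_j}\operatorname{osc}E$ for every $j$. Hence

$$\operatorname{osc}(\Phi EY^\top)=\operatorname{osc}\Bigl(\sum_j\sigma_j(\Phi f_j)u_j^\top\Bigr)\le\tfrac14\operatorname{osc}E .$$

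The cost is at most $m\mathcal A_0+\chi\sum_j\tau_j\le\chi HT+o(T)$, uniformly in $S$ and $E$. For large $T$ it is below $RT$, and Lemma 3.4(i) applies.

*The bound $R_c\ge H$.* Suppose that $R$ synchronizes. For $k\le m$, choose $f_1,\dots,f_k$ orthonormal in $\mathcal W$, and put $E=\sum_{j\le k}f_jv_j^\top$. By Lemma 3.4(ii), some schedule has $\sigma_j\|\Phi f_j\|_L\le C$ for all $j\le k$. The volume property gives $\prod_j\|\Phi f_j\|_L\ge e^{-RT}$. Thus $\sigma_1\cdots\sigma_k\le C^ke^{RT}$, and $\omega_k\le R$.

*Bipartite graphs.* Let $V_\pm$ be the two classes, and consider the closed cone

$$\mathcal C=\{w\in\mathcal W:\ \min_{V_+}w\ge\max_{V_-}w\}.$$

After changing the signs of the entries on $V_-$, the time reversal of (1) has nonnegative coefficients. Hence $\Phi^{-1}\mathcal C\subset\mathcal C$.

Let $s\le s'$ be the two smallest singular values of $\Phi$ on $\mathcal W$. Then $s'^2\ge ss'\ge e^{-\mathcal A}$. The cone contains a fixed basis of $\mathcal W$, and $\Phi^{-1}$ stretches one of its vectors by at least $1/(Cs)$. So there is a unit vector $f'\in\mathcal C$ with $\|\Phi f'\|_L\le Cs$.

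Take $f=\mathbf e_p-\mathbf e_q$, with $p\neq q$ in the same class. Neither $f$ nor $-f$ lies in $\mathcal C$, so $\|f\wedge f'\|\ge C^{-1}$. Therefore

$$Cs\,\|\Phi f\|_L\ge\|\Phi f\wedge\Phi f'\|\ge C^{-1}ss' .$$

This gives $\operatorname{osc}\Phi f\ge C^{-1}e^{-\mathcal A/2}$, and Lemma 3.4(iii) yields $R_c\ge2\Lambda$.

*Paths and rings.* Number the nodes consecutively. The $3\times3$ minors of $\Phi$ are nonnegative, as observed by Karlin and McGregor [15]. Indeed, they solve a linear system with nonnegative off-diagonal coefficients, since the edge closing the ring permutes three indices cyclically, and that permutation is even.

Put $f_i=\cos(2\pi i/N)$ and $f_i'=\sin(2\pi i/N)$. All coordinates of $\mathbf 1\wedge f\wedge f'$ are positive. In Euclidean norms, therefore,

$$C\operatorname{osc}\Phi f\ge\|\mathbf 1\wedge\Phi f\wedge\Phi f'\|\ge C^{-1}\|{\wedge^3}\Phi\|\ge C^{-1}e^{-3\mathcal A/N}.$$

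Lemma 3.4(iii) gives (c). ∎

The upper bound is realized by a sampled feedback that reads the state at multiples of $T$. Dependence on the state is essential. A single schedule serving all initial states has $\|\Phi\|_L\ge e^{-\mathcal A/(N-1)}$ by the volume property, and so needs $R\ge(N-1)\Lambda$.

### C. Hindmarsh–Rose Networks

When the coupling acts through $x$ alone, the linearization no longer factors. We use Lemma 3.2 to arrange the most unstable component of the error. A separate argument then captures all three components of one neuron exactly.

Along an orbit, write $J(t)=DF(\varphi_tS)$. The variational equation is $\dot\xi=J\xi$. Its adjoint, for row vectors, is $\dot\ell=-\ell J$.

**Definition 3.1.** A point $S$ with bounded forward orbit has a *leading unstable direction* if there are a variational solution $\xi$, an adjoint solution $\ell$ with $\ell\xi=1$, and numbers $\beta>\max\{0,\beta'\}$ such that:

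- $|\ell(t)|=O(e^{-\beta t})$;
- every variational solution $\zeta$ with $\ell\zeta=0$ satisfies $|\zeta(t)|=O(e^{\beta't})$;
- $\liminf_{t\to\infty}|\ell(t)|\,|\xi(t)|<\infty$.

This holds at almost every point of every compactly supported ergodic measure of positive entropy. Ruelle's inequality [16], applied to the flow and its inverse, gives one positive and one negative exponent. The flow direction gives a zero exponent, so the largest exponent is simple. Oseledets' theorem [17] supplies $\xi$, $\ell$ and the first two conditions. The product $|\ell||\xi|$ is a finite measurable function evaluated along the orbit, so Poincaré recurrence gives the third.

Define

$$\kappa=\frac12+\frac{d_0^2}{2a}+\frac{(d_0-b)^2}{a},\qquad \nu=\min\{\tfrac12,r\},\qquad \mathcal V(e)=\frac12\Bigl(e_x^2+\frac a{d_0^2}e_y^2+\frac{e_z^2}{rs_0}\Bigr).$$

Part (a) of the next lemma is a passivity estimate of the kind used by Oud and Tyukin [18].

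**Lemma 3.6.** Assume (4).

(a) For all $X,X'$, with $e=X-X'$,

$$\nabla\mathcal V(e)\cdot\bigl(F(X)-F(X')\bigr)\le\kappa e_x^2-2\nu\mathcal V(e).$$

In particular, the propagators of $\dot\eta=(J-\kappa\Gamma)\eta$ are uniformly bounded forward in time.

(b) No nonzero variational solution has $B^\top\xi=0$ throughout an interval.

(c) Along an orbit bounded on all of $\mathbb R$, no nonzero adjoint solution $\psi$ has $\psi B=0$ throughout an interval.

*Proof.* (a) Put $\Sigma=x+x'$. Since $x^2+xx'+x'^2\ge\frac34\Sigma^2$, the left side is at most

$$\bigl(b\Sigma-\tfrac34a\Sigma^2\bigr)e_x^2+\Bigl(1-\frac{a\Sigma}{d_0}\Bigr)e_xe_y-\frac a{d_0^2}e_y^2-\frac{e_z^2}{s_0}.$$

The mixed term is at most $\frac{a}{2d_0^2}e_y^2+\frac{(d_0-a\Sigma)^2}{2a}e_x^2$. The coefficient of $e_x^2$ then becomes

$$-\frac a4\Sigma^2+(b-d_0)\Sigma+\frac{d_0^2}{2a}\le\kappa-\frac12 .$$

This proves the inequality. Letting $X'\to X$ gives its linearized form.

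(b) If $\xi_1=0$ on an interval, then $\xi_2=\xi_3$, $\dot\xi_2=-\xi_2$ and $\dot\xi_3=-r\xi_3$ there. Since $r\ne1$, we get $\xi=0$.

(c) If $\psi_1=0$ on an interval, then $\psi_2=C_2e^t$, $\psi_3=C_3e^{rt}$ and $2d_0x\psi_2=rs_0\psi_3$ there. For $\psi\ne0$ we must have $C_2\ne0$. By analyticity, $x$ is then a multiple of $e^{(r-1)t}$ on all of $\mathbb R$. Boundedness forces $x\equiv0$, $y\equiv c$ and $z\equiv s_0x_0$. The first equation of (3) now contradicts (4). ∎

To treat the nonlinear system, write $X_i=\varphi_t(S')+\epsilon E_i$. Then

$$\dot E_i=\frac{F(\varphi_tS'+\epsilon E_i)-F(\varphi_tS')}{\epsilon}-g_i\Gamma(ME)_i. \tag{6}$$

This equation depends continuously on $(\epsilon,S')$, including at $\epsilon=0$, where it is the linearization. For all values of these parameters, a node with $E_i=0$ stays at zero as long as it receives no gain.

**Lemma 3.7.** Let $S$ have a leading unstable direction. Consider (6) with $(\epsilon,S')=(0,S)$, started at any time $t_0\geq0$, and put $w_i(t)=\ell(t)E_i(t)$. Let $\Phi$ be the propagator of a piecewise constant schedule for (1) supported on a set $U$. For every $\rho>0$, a finite schedule of budget $\kappa$ supported on $U$ brings $w$ within $\rho$ of $\Phi w(t_0)$.

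*Proof.* By the Lie–Trotter formula, it suffices to approximate a step at a single node $j$. Such a step changes only $w_j$, and multiplies $(Mw)_j$ by a prescribed $\theta\in(0,1]$.

Without gain, $w$ is constant, and $\eta=(ME)_j$ has the form

$$\eta(t)=(Mw)_j\,\xi(t)+\zeta(t),$$

where $\zeta$ is a fixed variational solution with $\ell\zeta=0$. Wait until a time $t$, and then give gain $\kappa$ to $j$ alone for a duration $\tau$. During the pulse only $w_j$ changes, and $\dot\eta=(J-\kappa\Gamma)\eta$. If $Y_\kappa$ is the propagator of this equation, the new value of $(Mw)_j$ is

$$(Mw)_j\,\ell(t+\tau)Y_\kappa(t+\tau,t)\xi(t)+\ell(t+\tau)Y_\kappa(t+\tau,t)\zeta(t).$$

By Lemma 3.6(a), the second term is $O(e^{(\beta'-\beta)t})$ uniformly in $\tau$. Choose $t$ large enough to make it small. The factor multiplying $(Mw)_j$ is continuous in $\tau$, equals one at $\tau=0$, and tends to zero. It therefore takes the value $\theta$. ∎

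A *chain* from a pair of nodes $p,q$ is a sequence of further distinct nodes $j_1,\dots,j_d$ with two properties. The node $j_1$ is adjacent to both $p$ and $q$. For $h\ge2$, the only neighbor of $j_h$ among $p,q,j_1,\dots,j_{h-1}$ is $j_{h-1}$.

**Lemma 3.8.** Let $S_*$ have an orbit bounded on $\mathbb R$, and let $\xi_*(t)$ be a nonzero variational solution along it. Let $j_1,\dots,j_d$ be a chain from $p,q$. Define $E^*$ by $E^*_p=\xi_*(0)$, $E^*_q=-\xi_*(0)$, and $E_i^*=0$ otherwise.

For every $\rho>0$, all data $(E(0),\epsilon,S')$ close enough to $(E^*,0,S_*)$ admit a schedule on $[0,1]$ for which (6) gives

$$E_{j_d}(1)=0,\qquad |E_p(1)-\xi_*(1)|<\rho,\qquad |E_q(1)+\xi_*(1)|<\rho .$$

The schedule has budget $\kappa$ and is supported on $p$, $q$ and the chain.

*Proof.* Work first at the nominal data $(E^*,0,S_*)$. Let $Y(t,t')$ be the variational propagator. Define the *drive* $f_j=-B^\top(ME)_j$, so that

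$$\dot E_j=JE_j+g_jf_jB .$$

By Lemma 3.6(b), there is an open interval $\mathcal I\subset(0,1)$ on which $B^\top\xi_*\ne0$.

We claim the following for $h=1,\dots,d$. Given times $t_1<\dots<t_n$ in $\mathcal I$ and a sign for each, arbitrarily small gains on $p,q,j_1,\dots,j_{h-1}$ give $f_{j_h}(t_i)$ these strict signs.

For $h=1$, we have $f_{j_1}=B^\top(E_p+E_q)/k_{j_1}$, which vanishes without gain. The drives $f_p$ and $f_q$ are then nonzero and of opposite signs on $\mathcal I$. Choose a short interval $\mathcal I_i\subset\mathcal I$ just before $t_i$, and after $t_{i-1}$, on which $B^\top Y(t_i,t)B>0$. On $\mathcal I_i$, give gain $\alpha_i$ to whichever of $p,q$ has a drive of the sign prescribed at $t_i$. Variation of constants gives

$$f_{j_1}(t_i)=\sum_{l\le i}c_{il}\alpha_l+O(|\alpha|^2), \tag{7}$$

where $c_{ii}$ is nonzero and has the prescribed sign. Choose a positive vector $\alpha$ whose entries increase fast enough for the diagonal terms to dominate, and then scale it down.

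For the step from $h$ to $h+1$, use the claim for $h$ to prescribe the signs of $f_{j_h}$ at times just before the $t_i$. These signs persist on short intervals $\mathcal I_i$. Keeping the earlier gains fixed, give gain $\alpha_i$ to $j_h$ on $\mathcal I_i$. The chain property gives $f_{j_{h+1}}=B^\top E_{j_h}/k_{j_{h+1}}$, and $E_{j_h}\equiv0$ when $\alpha=0$. An expansion of the form (7) follows, and the claim is proved.

By Lemma 3.6(c), the vectors $Y(1,t)B$ with $t\in\mathcal I$ span $\mathbb R^3$. Pick three times at which they are independent, and a nearby second time for each. Make $f_{j_d}$ positive at the first three times and negative at the other three. Short pulses at $j_d$ near these six times, with heights $\alpha\in[0,\infty)^6$, give

$$E_{j_d}(1)=\sum_{i=1}^6\alpha_i\mathbf v_i+O(|\alpha|^2).$$

The vectors $\mathbf v_i$ positively span $\mathbb R^3$, because positive spanning is an open condition.

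There is thus a continuous map $\mathbf z\mapsto\alpha(\mathbf z)\ge0$ with $\sum_i\alpha_i(\mathbf z)\mathbf v_i=\mathbf z$ and $|\alpha(\mathbf z)|=O(|\mathbf z|)$. To obtain one, add to a linear right inverse a large multiple of $|\mathbf z|$ times a strictly positive null vector.

On a sufficiently small ball $|\mathbf z|\le\rho'$, we have $|E_{j_d}(1)-\mathbf z|\le\rho'/2$. For nearby data the same quantity is at most $\rho'$. By Brouwer's theorem, the map $\mathbf z\mapsto\mathbf z-E_{j_d}(1)$ has a fixed point in this ball, and there $E_{j_d}(1)=0$.

All gains were arbitrarily small. The budget bound and the bounds on $E_p(1)$ and $E_q(1)$ follow. ∎

**Theorem 3.9.** Consider the HR network (2)–(4) on a branched graph, and let $S$ have a leading unstable direction. There are $\delta,K,T>0$ such that every initial state with $\max_i|X_i(0)-S|\le\delta$ admits a schedule of budget $4\kappa$ with these properties:

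1. At least $N-2$ neurons have exactly the same state for all $t\ge T$.
2. The estimate (5) holds with $\nu=\min\{\frac12,r\}$.

If $G$ contains an induced claw, the budget $2\kappa$ suffices. The constants $\delta,K,T$ may depend on $G$ and $S$, whereas $\kappa$ depends only on the neuron parameters.

*Proof.* Fix a junction $Q$ that is an induced claw if one exists, and a triangle otherwise. Let $\ell,\xi$ be as in Definition 3.1, and put $w_i=\ell E_i$. Choose $t_n\to\infty$ such that

$$\varphi_{t_n}(S)\to S_*,\qquad \frac{\xi(t_n)}{|\xi(t_n)|}\to\xi_*(0),\qquad |\xi(t_n)|\,\ell(t_n)\to\ell_*(0).$$

The orbit of $S_*$ is bounded on $\mathbb R$. Extend $\xi_*$ and $\ell_*$ as variational and adjoint solutions along it. Then $\ell_*\xi_*=1$. The proof has four steps.

*Step 1: the order of recruitment.* Remove the nodes outside $Q$ in decreasing order of distance from $Q$. Then remove $n_3$, and finally the center if there is one. Let $U$ be the set of remaining nodes, and let $j$ be the next one to be removed. We show that $U$ contains a chain from two ports $p,q$ that ends at $j$.

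If $j\notin Q$, take a shortest path from $j$ to $Q$, and let $j'$ be its last node outside $Q$. The path from $j'$ to $j$ has no chords, and only $j'$ has neighbors in $Q$. If $j'$ is adjacent to two ports, this path is the required chain. Otherwise choose ports $p,q$ not adjacent to $j'$, and put in front of the path:

- the third port, if $Q$ is a triangle;
- the center, if $Q$ is a claw and $j'$ is adjacent to the center;
- the center followed by the third port, in the remaining case.

If $j\in Q$, take $\{p,q\}=\{n_1,n_2\}$. The chain is $(n_3)$ for a triangle, and $(n_0,n_3)$ or $(n_0)$ for a claw.

*Step 2: exact recruitment.* Call a state $E$ at time $t_0$ *separated on $U$* if it vanishes outside $U$ and $w(t_0)$ has opposite strict signs at two ports in $U$. We prove the following by induction on $|U|$.

> For every $t_0\geq0$ and every compact set of states separated on $U$ at time $t_0$, there are a time $T$ and a neighborhood of $(0,S)$ with this property. For $(\epsilon,S')$ in the neighborhood, each of these states can be steered by (6), with budget $\kappa$, so that $E(T)$ vanishes outside $\{n_1,n_2\}$.

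The case $U=\{n_1,n_2\}$ is trivial. For the inductive step, compactness lets us work near a single separated state $E$. Take $j,p,q$ from Step 1, and begin with $(\epsilon,S')=(0,S)$.

By Lemma 3.2(a), a scalar schedule on $U$ brings $w$ to a vector supported on $\{p,q\}$ with opposite signs. When $U=\{n_0,n_1,n_2\}$, at most one erasure does this. Giving gain to the entry of larger modulus equalizes the moduli. After exchanging $p$ and $q$ if necessary, the result is $\gamma(\mathbf e_p-\mathbf e_q)$ with $\gamma>0$. By Lemma 3.7, the neurons can reproduce this value of $w$ to any prescribed accuracy.

Now switch off all gains. Since $|\xi|\ge1/|\ell|$, Definition 3.1 gives

$$\frac{E_i(t_n)}{\gamma|\xi(t_n)|}\longrightarrow\frac{w_i}{\gamma}\,\xi_*(0).$$

Choose $\rho$ with $|\ell_*(1)|\rho<1/4$ in Lemma 3.8. Then choose the accuracy high enough, and fix $n$ large enough, that this normalized state and the base point $\varphi_{t_n}(S)$ lie in the neighborhood given by that lemma.

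The normalization only multiplies $\epsilon$ in (6) by the fixed number $\gamma|\xi(t_n)|$. By continuous dependence, the same schedule reaches that neighborhood from all data close to $(E,0,S)$. Lemma 3.8 then gives $E_j(t_n+1)=0$.

Since $|\xi(t_n)|\,\ell(t_n+1)\to\ell_*(1)$, taking $n$ large also ensures that $w_p\ge\gamma/2$ and $w_q\le-\gamma/2$ at time $t_n+1$. No node outside $U$ has received gain. The resulting states are bounded, so they lie in a compact set of states separated on $U\setminus\{j\}$. The induction hypothesis completes the step.

*Step 3: initial separation.* If the initial state is synchronous there is nothing to prove. Otherwise put

$$S'=X_1(0),\qquad \epsilon=\operatorname{osc}X(0),\qquad E_i(0)=\frac{X_i(0)-S'}{\epsilon}.$$

The possible values of $E(0)$ form a compact set, so again it suffices to work near one of them. Begin with $(\epsilon,S')=(0,S)$.

Suppose first that $w$ is a constant vector. Choose $j$ with $(ME)_j\ne0$. The function $\ell(t)B$ is not identically zero, since otherwise $\ell_*B$ would vanish, contrary to Lemma 3.6(c). By Lemma 3.6(b), there is an interval on which both $\ell B$ and $B^\top(ME)_j$ are nonzero under the free evolution. A short pulse at $j$ in this interval changes $w_j$ alone. We may therefore assume that $w$ is nonconstant.

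Apply Lemma 3.2(a) after subtracting a suitable constant from $w$, and then Lemma 3.7. This gives $w_{n_1}\ne w_{n_2}$ at some time $t_0$. The same schedule keeps the difference bounded away from zero for nearby data.

Replace the reference orbit by the free orbit through $\frac12(X_{n_1}(t_0)+X_{n_2}(t_0))$. This changes $S'$ by $O(\epsilon)$ and subtracts $\frac12(E_{n_1}+E_{n_2})$ from every $E_i(t_0)$. The new states lie in a compact set of states separated on $V$, and Step 2 applies.

We thus obtain $\delta$ and $T$ such that, at time $T$, all neurons except $n_1,n_2$ lie on one free orbit. Gronwall's inequality bounds $E$ uniformly on $[0,T]$. Hence $\operatorname{osc}X(t)\le K_0\operatorname{osc}X(0)$ on this interval, for some $K_0$.

*Step 4: the last two neurons.* For $t\ge T$, give gain only to $n_1$ and $n_2$. The other neurons stay on their common orbit. Let $e,e'$ be the deviations of $n_1,n_2$ from that orbit.

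If the two ports are non-adjacent, give each gain $\kappa$. The coupling contributes $-\kappa(e_x^2+e_x'^2)$ to the derivative of $\mathcal V(e)+\mathcal V(e')$.

If they lie in a triangle, give each gain $2\kappa$. Both degrees are at least two, so the contribution is

$$-2\kappa\Bigl[e_x^2+e_x'^2-\Bigl(\frac1{k_{n_1}}+\frac1{k_{n_2}}\Bigr)e_xe_x'\Bigr]\le-\kappa(e_x^2+e_x'^2).$$

In both cases Lemma 3.6(a) shows that $\mathcal V(e)+\mathcal V(e')$ decays at least at rate $2\nu$. This proves (5). ∎

For the parameters of Ref. [1], $\kappa=17$. The budget is then 68 on every branched graph, and 34 if some neuron has three pairwise non-adjacent neighbors. For comparison, the passive coupling alone in the 1000-neuron network of Ref. [1] totals $\sigma\sum_ik_i\approx299$. The convergence theorem there is global, whereas Theorem 3.9 is local. The evidence that these parameters are chaotic is numerical [1], and we do not prove it.

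## IV. Limits of Resource Redistribution

Throughout this section, $\Gamma=I$ and $\Lambda>0$.

### A. The Cost of the Transient

A bounded budget cannot reach every node quickly. The overshoot must therefore grow with the network.

**Theorem 4.1.** If a budget $R$ synchronizes with constant $K$ in (5), then

$$K\ge\frac12\exp\Bigl(\frac{\Lambda\lfloor N/2\rfloor}{4R}\Bigr).$$

*Proof.* Let $f$ equal $1$ on $\lfloor N/2\rfloor$ nodes and $-1$ on the others. Put $T=\lfloor N/2\rfloor/(4R)$. Under any schedule of budget $R$, each group contains a node with $\int_0^Tg_i\,dt\le1/4$. Since $|\dot w_i|\le2g_i$ in (1), that node moves by at most $1/2$. Thus $\operatorname{osc}\Phi f\ge1$.

Apply Lemma 3.4(ii) to $E=fv_1^\top$, at a point $S$ where $\sigma_1\ge e^{\Lambda T}$. ∎

### B. Networks with a Starved Node

The simulations of Ref. [1] show that starving peripheral nodes slows recruitment. We now determine the effect of starving a single node $o$ completely. Equivalently, $o$ is a pacemaker that follows its own free orbit.

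Let $L_o$ be $L$ with row and column $o$ deleted. Its inverse is nonnegative, with positive diagonal. For $i\ne o$, define

$$\phi_i=\sum_{j\ne o}(L_o^{-1})_{ij}\sqrt{k_j},\qquad R_o=\sum_{i\ne o}\sqrt{k_i}\,\phi_i,\qquad \pi_i=\frac{\sqrt{k_i}\,\phi_i}{R_o},$$

and put $\phi_o=0$.

**Theorem 4.2.** On any connected graph, the least budget among schedules with $g_o\equiv0$ is

$$R_c^{(o)}=\Lambda R_o\ \ge\ \Lambda\frac{(N-1)^2}{k_o}.$$

For every $R>\Lambda R_o$, the stationary allocation $g_i=R\pi_i$ synchronizes the network.

Optimizing a constant diagonal scaling is a problem of the type studied by Friedland and Karlin [19]. The main point here is that no time-dependent or state-dependent schedule does better. The Floquet comparison of Clairambault, Gaubert and Perthame [20] uses geometric means of the off-diagonal rates, and so does not give this bound.

*Proof.* For $i\ne o$, we have $(M\phi)_i=k_i^{-1/2}=\phi_i/(R_o\pi_i)$. The stationary allocation therefore gives $\Phi\phi=e^{-RT/R_o}\phi$. Since $\Phi$ is nonnegative, every vector vanishing at $o$ decays at least at this rate, up to a constant factor. Lemma 3.4(i) gives the upper bound.

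For the lower bound, take any schedule on $[0,T]$ with $g_o=0$. Let $w$ solve (1) with $w(0)=\phi$. On $V\setminus\{o\}$, put $f_i=w_i/\phi_i$ and $\theta_i=g_i/(R_o\pi_i)$. Then

$$\dot f_i=\theta_i\bigl[(\mathcal Gf)_i-f_i\bigr],\qquad f(0)=\mathbf 1,$$

where $\mathcal G$ is the Markov generator with off-diagonal rates $a_{ij}\phi_j/\sqrt{k_i}$. Since $R_o\pi_i\mathcal G_{ij}=a_{ij}\phi_i\phi_j$, it is self-adjoint in $\ell^2(\pi)$. Write $\langle\cdot\rangle$ for averages under $\pi$, and $\langle\cdot,\cdot\rangle$ for the inner product.

Put $\vartheta(t)=\theta(T-t)$, and let $Z$ be the chain with jump rates $\vartheta_i(t)\mathcal G_{ij}$. The Feynman–Kac formula gives

$$f_i(T)=\mathbb E_i\exp\Bigl(-\int_0^T\vartheta_{Z_t}(t)\,dt\Bigr).$$

Choose an initial law for $Z$ that equals its law at time $T$ and gives each component of $G-o$ its $\pi$-mass. Such a law exists because the transition matrix on each component is stochastic. Its density $h(t)$ relative to $\pi$ satisfies

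$$\dot h=\mathcal G(\vartheta h),\qquad h(T)=h(0),\qquad h-\mathbf 1\perp\ker\mathcal G .$$

Inverting $-\mathcal G$ on the orthogonal complement of its kernel, we obtain

$$\frac12\frac d{dt}\bigl\langle h-\mathbf 1,(-\mathcal G)^{-1}(h-\mathbf 1)\bigr\rangle=\langle\vartheta h\rangle-\langle\vartheta h^2\rangle .$$

Integration over $[0,T]$ shows that

$$\mathcal J:=\int_0^T\langle\vartheta h\rangle\,dt=\int_0^T\langle\vartheta h^2\rangle\,dt .$$

Also $\int_0^T\langle\vartheta\rangle\,dt=\mathcal A/R_o$. The Cauchy–Schwarz inequality gives $\mathcal J^2\le\mathcal J\mathcal A/R_o$, so $\mathcal J\le\mathcal A/R_o$. By Jensen's inequality,

$$\max_if_i(T)\ge\langle h(0),f(T)\rangle\ge e^{-\mathcal J}\ge e^{-\mathcal A/R_o}.$$

Since $w_o=0$, this yields $\operatorname{osc}\Phi\phi\ge C^{-1}e^{-\mathcal A/R_o}$. Lemma 3.4(iii) gives $R_c^{(o)}\ge\Lambda R_o$.

Finally, $\mathbf 1^\top L_o\mathbf 1=k_o$. Another application of Cauchy–Schwarz gives

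$$R_o\ge\frac1{k_o}\Bigl(\sum_{i\ne o}\sqrt{k_i}\Bigr)^2\ge\frac{(N-1)^2}{k_o}.\qquad ∎$$

On a large branched non-bipartite graph, withholding the resource from one node of degree three thus raises the least budget from $H$ to at least $\Lambda(N-1)^2/3$.

## V. Conclusion

Near synchrony, identical oscillators on a branched network can be synchronized with a total gain that does not depend on their number. For full-state coupling on a non-bipartite graph with $N>m$, the least budget is exactly the entropy of one oscillator. For HR neurons coupled through the membrane potential, an explicit budget suffices near every point with a leading unstable direction.

The saving requires an allocation that responds to the state and can reach every node. For full-state coupling, we proved that removing either ability restores a cost that grows with $N$, and that a bounded budget entails an exponentially large overshoot.

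The schedules are centralized and use the exact model. We make no claim about noise, parameter mismatch or distant initial states. The least budget for HR neurons remains open, as does the exact value on bipartite graphs with $H>\Lambda$.
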